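# The Shortest Model-Based Intervals for Sample Complier Average Causal Effects with Randomization Guarantees under Computer Assisted Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian intervals for the sample complier average causal effect can be much shorter than Wald intervals. We determine how much of this gain is compatible with randomization inference when the model is correct. We require that, for all but a fraction $\delta$ of the finite populations generated by the model, an interval has coverage $1-\alpha$ over the treatment assignment, with both error rates split equally between the tails. The shortest possible half-length, multiplied by $\sqrt n$, is asymptotically
$$\min_g\{\nu_{1-\alpha/2}\,\sigma_R(g)+\nu_{1-\delta/2}\,\sigma_P(g)\}.$$
Here $\nu$ denotes a normal quantile, $g$ ranges over the influence functions of the model, $\sigma_R$ is a standard deviation over randomizations, and $\sigma_P$ is the standard deviation of the randomization bias over populations. The lower bound holds for all procedures, and for every covariate-based design whose independent draws are asymptotically uncorrelated. It is attained, and it extends to unidentified dependence between the potential outcomes. The Bayesian gain disappears as $\delta\to0$. For fixed $\delta$ it can be arbitrarily large when compliers are few. In a normal model we obtain the whole trade-off in closed form.

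## 1 Introduction

When participants in an experiment do not all take their assigned treatment, a natural target is the complier average causal effect (CACE) of Angrist et al. (1996). Its finite population version, the sample CACE, is usually studied with the potential outcomes fixed and only the assignment random (Li and Ding, 2017; Aronow et al., 2024; Zhong et al., 2024). It can also be estimated by imputing the missing potential outcomes from a model (Rubin, 1978; Imbens and Rubin, 1997).

Zhong et al. (2023) compare the two approaches under complete randomization and rerandomization. Following Zhang and Johansson (2022), they argue that a model which describes how the population was generated should perform well over repeated assignments, under any design that uses only covariates. In their simulations each population is generated once and randomized many times. The Bayesian interval is the shortest, often by a factor of about two when compliers are few. It also under-covers for some populations, including one for which the model for the observed data is correct.

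This raises a basic question. *If the model is correct, how short can an interval be while keeping its randomization coverage for most populations?*

Existing lower bounds concern other requirements. Information bounds, extended to covariate-based designs by Armstrong (2022), average over populations. Godambe and Joshi (1965) require unbiasedness for every population, and Sudijono et al. (2026) and Hull (2026) minimize the risk at the worst population. Hansen et al. (1983) and Lumley and Chen (2022) describe how model-based gains are lost under slight misspecification. Tam (2026) reports bias-driven coverage failures of Bayesian intervals in survey simulations. We know of no sharp bound for a correct model and a prescribed fraction of exceptional populations.

In this paper we derive that bound and construct intervals that attain it. Our criterion has two levels, as for tolerance limits (Wilks, 1941) and training-conditional prediction (Vovk, 2012). The answer resembles the bias-aware bounds of Donoho (1994) and Armstrong and Kolesár (2018), whose use of convex duality we borrow. In their setting, coverage is required on a given convex set. Here a procedure may choose the populations on which it fails, and these can form an arbitrary set. The main new step is an inequality that controls the whole distribution, over populations, of a randomization probability.

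Section 2 defines the estimand and the model, and Section 3 describes the designs. Section 4 gives the bound and the intervals. Section 5 draws consequences for Bayesian inference. Section 6 is a discussion, and the proofs are in the Appendix.

## 2 Sample Complier Average Causal Effect and the Model

Unit $i=1,\dots,n$ has covariates $x_i$. It receives treatment $W_i(z)\in\{0,1\}$ when assigned $z\in\{0,1\}$, and has outcome $Y_i(w)$ when receiving $w$. This notation includes the exclusion restriction and the absence of interference. We assume $W_i(1)\ge W_i(0)$. The $n_{co}$ units with $W_i(1)>W_i(0)$ are compliers, and the sample CACE is
$$\tau_n=\frac1{n_{co}}\sum_{i:\,W_i(1)>W_i(0)}\{Y_i(1)-Y_i(0)\},$$
taken to be zero if $n_{co}=0$. Write
$$F_i=(x_i,W_i(0),W_i(1),Y_i(0),Y_i(1)),\qquad O_i(z)=(x_i,W_i(z),Y_i(W_i(z))).$$
The *population* is $\mathbf F=(F_1,\dots,F_n)$, and $\mathbf X=(x_1,\dots,x_n)$. The data are the assignments $\mathbf Z=(Z_1,\dots,Z_n)$ and $O_i^{obs}=O_i(Z_i)$. We write $\Pr_Z$ and $E_Z$ for probability and expectation given $\mathbf F$. These also average over any auxiliary randomness used by a procedure.

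The $F_i$ are drawn independently from $P_{\theta,\eta}$, with $\theta$ in an open subset of $\mathbb R^d$. The index $\eta$ describes unidentified dependence between potential outcomes, and may take a single value.

**Condition 1.**

1. The law of $x$ does not depend on $(\theta,\eta)$, the outcomes are square integrable, and the probability $p$ of being a complier is positive.
2. For each $\eta$, the map $\theta\mapsto P_{\theta,\eta}$ is differentiable in quadratic mean, with score $S$.
3. The law of $O(0)$ and the law of $O(1)$ do not depend on $\eta$. Any mixture of the families $P_{\cdot,\eta}$ and $P_{\cdot,\eta'}$ with fixed weights is again a family $P_{\cdot,\eta''}$.

An example is the model of Zhong et al. (2023). There $W(z)$ is a probit function of $x$ and $z$, the outcomes are linear in $x$, and the three errors are jointly normal. With bounded covariates, Condition 1 holds if $\eta$ is a mixing distribution, on a compact subset of $(-1,1)$, for the correlation of the two outcome errors given the probit error.

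Fix $\theta$, and let $\tau$ be the population CACE. Put $A(z)=Y(W(z))-\tau W(z)$ and
$$\psi_z=\frac{A(z)-E\{A(z)\mid x\}}p,\qquad \psi=\psi_1-\psi_0,\qquad \mu(x)=\frac{E\{A(1)-A(0)\mid x\}}p.$$
Since $\tau_n-\tau=\sum_i\{A_i(1)-A_i(0)\}/n_{co}$ when $n_{co}>0$, we have
$$\sqrt n(\tau_n-\tau)=n^{-1/2}\sum_i\mu(x_i)+\Psi_n+o_p(1),\qquad \Psi_n=n^{-1/2}\sum_i\psi(F_i).\tag{1}$$

## 3 Complete Randomization and Computer Assisted Designs

Fix a treated fraction $\pi\in(0,1)$. Let $\Lambda_n$ be the largest eigenvalue of
$$\Sigma=E_Z\{(\mathbf Z-\pi\mathbf 1)(\mathbf Z-\pi\mathbf 1)^\top\}.$$

**Condition 2.** The law of $\mathbf Z$ given $\mathbf F$ depends only on $\mathbf X$, and $\Lambda_n/n\to0$ in probability.

The second requirement is equivalent to $n^{-1}\sum_i(Z_i-\pi)(Z_i'-\pi)\to0$ in probability for two conditionally independent draws from the design. The next lemma shows that it permits very strong balancing.

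**Lemma 1.** *Start from complete randomization of $\pi n$ units. Condition on any covariate-based acceptance rule with acceptance probability $p_a$. Then change at most $m$ assignments by any covariate-based algorithm. The resulting design has*
$$\Lambda_n\le1+\log\{2(n+1)/p_a\}+2m.$$

Condition 2 therefore covers rerandomization (Morgan and Rubin, 2012) with any balance criterion and $\log(1/p_a)=o(n)$. It also covers pair switching (Krieger et al., 2019) with $o(n)$ switches.

Below, $\|\cdot\|$ is the norm of $L^2(P_{\theta,\eta})$.

**Lemma 2.** *Assume Condition 2.*

1. *For integrable $f$, $n^{-1}\sum_i(Z_i-\pi)f(x_i)=o_p(1)$.*
2. *If $\|w\|<\infty$ and $E(w\mid x)=0$, the law of $n^{-1/2}\sum_i(Z_i-\pi)w(F_i)$ given $\mathbf F$ converges weakly in probability to $N(0,\pi(1-\pi)\|w\|^2)$.*

## 4 Inference about Sample CACE with a Guarantee for Most Populations

### 4.1 Definition of Validity

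Fix $\alpha,\delta\in(0,1)$. Let $\Phi$ be the standard normal distribution function, and put
$$a=\nu_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2),\qquad b=\nu_{1-\delta/2}=\Phi^{-1}(1-\delta/2).$$

A sequence of intervals $[L,U]$ is **$(\alpha,\delta)$-valid at $\theta$** if the following holds under $P_{\theta+h/\sqrt n,\eta}$, for every $h\in\mathbb R^d$, every $\eta$ and every $\epsilon>0$:
$$\limsup_n\Pr\{\Pr\nolimits_Z(L>\tau_n)>\alpha/2+\epsilon\}\le\delta/2,$$
$$\limsup_n\Pr\{\Pr\nolimits_Z(U<\tau_n)>\alpha/2+\epsilon\}\le\delta/2.$$
The inner probabilities are over assignments and the outer ones are over populations. The local parameter $h$ serves the usual purpose of excluding superefficiency. Nothing is required outside the model.

We say that the interval has *half-length at most $\ell$* if $\sqrt n(U-L)\le2\ell+o_p(1)$ under each $P_{\theta,\eta}$.

### 4.2 Two Standard Deviations

Let $\mathcal H$ be the Hilbert space of pairs $g=(g_1,g_0)$, where $g_z$ is a square integrable function of $O(z)$ with $E(g_z\mid x)=0$. Its inner product is
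$$\langle g,g'\rangle=\pi E(g_1g_1')+(1-\pi)E(g_0g_0').$$
Write $\bar g=\pi g_1+(1-\pi)g_0$. The influence functions of the model form the set
$$\mathcal G=\{g\in\mathcal H:\ E\{(\bar g-\psi)S\}=0\}.$$
Let $s_z=E\{S\mid O(z)\}$ be the score of $O(z)$, and let $\dot\tau=E(\psi_1s_1)-E(\psi_0s_0)$. The constraint can be written as $\langle g,s\rangle=\dot\tau$, so $\mathcal G$ does not depend on $\eta$. Define
$$\sigma_R(g)=\sqrt{\pi(1-\pi)}\,\|g_1-g_0\|,\qquad \sigma_P(g)=\|\bar g-\psi\|,\qquad J_\eta(g)=a\,\sigma_R(g)+b\,\sigma_P(g).$$

**Proposition 1.** *Assume Conditions 1 and 2. Let $g\in\mathcal G$, and suppose that under each $P_{\theta,\eta}$,*
$$\sqrt n(\hat\tau-\tau_n)=n^{-1/2}\sum_i\{g_{Z_i}(O_i^{obs})-\psi(F_i)\}+o_p(1).\tag{2}$$
*Then, under each $P_{\theta+h/\sqrt n,\eta}$, there is a function $B_n$ of $\mathbf F$ such that*

1. *$B_n$ converges in distribution to $N(0,\sigma_P^2(g))$;*
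2. *the law of $\sqrt n(\hat\tau-\tau_n)-B_n$ given $\mathbf F$ converges weakly in probability to $N(0,\sigma_R^2(g))$.*

*If $\hat\ell\to\ell>0$ in probability and $\ell\ge\sup_\eta J_\eta(g)$, then $\hat\tau\pm\hat\ell/\sqrt n$ is $(\alpha,\delta)$-valid at $\theta$.*

Thus $B_n$ is a bias attached to the population, and repeated randomization does not average it out. It vanishes for
$$g^W=(\psi_1/\pi,\ -\psi_0/(1-\pi))\in\mathcal G,$$
the influence function of the Wald estimator with ideal regression adjustment. We write $\sigma_W=\sigma_R(g^W)$.

### 4.3 The Lower Bound

Define
$$\ell^*=\ell^*(\alpha,\delta)=\min_{g\in\mathcal G}\ \sup_\eta\ \{a\,\sigma_R(g)+b\,\sigma_P(g)\}.\tag{3}$$
The following theorem is our main result. It assumes no linearity, symmetry or smoothness of the procedure.

**Theorem 1.** *Assume Conditions 1 and 2. The minimum in (3) exists. If $[L,U]$ is $(\alpha,\delta)$-valid at $\theta$ and has half-length at most $\ell$, then $\ell\ge\ell^*$.*

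The proof uses two kinds of change in the population law. An arbitrary change can move the probability of a set of populations only as far as the Neyman–Pearson lemma allows, and this produces the term $b\,\sigma_P$. A change that preserves $O(0)$, or one that preserves $O(1)$, is visible in only one arm. Its effect is limited by the randomness of the assignment, and this produces the term $a\,\sigma_R$.

To state the second limitation, fix $P=P_{\theta,\eta}$. Let $r,k_1,k_0$ be bounded functions of $F$ with
$$E(r\mid x)=0,\qquad E\{k_1\mid O(0)\}=0,\qquad E\{k_0\mid O(1)\}=0.\tag{4}$$
Put
$$k=k_1+k_0,\qquad w=\pi k_1-(1-\pi)k_0,\qquad v=\frac{\|w\|}{\sqrt{\pi(1-\pi)}},\qquad \Delta=E(\psi k).\tag{5}$$
For $t\in[0,1]$ and large $n$, let $Q_t$ be the law of $n$ independent units with density $1+(r+tk)/\sqrt n$ relative to $P$.

**Lemma 3.** *Assume Conditions 1(1) and 2. Let $T_n$ be any real statistic of the data, and put $R_n=T_n-\Psi_n$. For all $y\in\mathbb R$ and $\epsilon>0$,*
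$$Q_1\{\Pr\nolimits_Z(R_n>\epsilon-\Delta)\le\Phi(y+v+\epsilon)\}\ \ge\ Q_0\{\Pr\nolimits_Z(R_n>0)\le\Phi(y)\}-o(1).$$

### 4.4 Intervals That Attain the Bound

To construct intervals without knowing $\theta$, we need standard smoothness assumptions. Let $f_j=(f_{j1},f_{j0})$, $j\ge1$, be bounded pairs of functions of $O(1)$ and $O(0)$ whose span is dense in $L^2$. Indicators of rational rectangles in each arm will do.

**Condition 3.** The following hold at every $\theta$.

1. The information $I=\langle s,s^\top\rangle$ is nonsingular, and an estimator $\hat\theta$ satisfies $\sqrt n(\hat\theta-\theta)=I^{-1}n^{-1/2}\sum_is_{Z_i}(O_i^{obs})+o_p(1)$.
2. If $V$ is $Y(W(z))$, $W(z)$ or $f_{jz}$, then $E_\theta(V\mid x)$ is differentiable in $\theta$ with gradient $E_\theta(Vs_z\mid x)$.
3. The index $\eta$ ranges over a compact metric space. The first and second joint moments, given $x$, of these variables and the scores $s_z$ are continuous in $(\theta,\eta)$. Locally in $\theta$, they are dominated by integrable functions of $x$.

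Define the plug-in estimator and the mean residuals by
$$\hat\tau_M=\frac{\sum_iE_{\hat\theta}\{Y(W(1))-Y(W(0))\mid x_i\}}{\sum_iE_{\hat\theta}\{W(1)-W(0)\mid x_i\}},$$
$$D_j=\frac1n\sum_{z=0}^1\sum_{i:Z_i=z}\big[f_{jz}(O_i^{obs})-E_{\hat\theta}(f_{jz}\mid x_i)\big].$$
Let $f_j^\circ$ be $f_j$ centered given $x$. For $\gamma\in\mathbb R^m$, put
$$g^\gamma=\dot\tau^\top I^{-1}s+\sum_{j\le m}\gamma_j\{f_j^\circ-\langle f_j^\circ,s\rangle^\top I^{-1}s\}.$$
Let $\hat J_\eta(\gamma)$ be $J_\eta(g^\gamma)$ computed at $\hat\theta$ and the empirical law of $x$. Solve the convex problem
$$\hat\ell_m=\min_\gamma\Big\{\max_\eta\hat J_\eta(\gamma)+\frac{1+|\gamma|^2}m\Big\},$$
with minimizer $\hat\gamma$. The proposed interval is
$$\hat\tau_M+\sum_{j\le m}\hat\gamma_jD_j\ \pm\ \hat\ell_m/\sqrt n.\tag{6}$$

**Theorem 2.** *Assume Conditions 1 and 2.*

1. *For each $\theta$ and each positive $\ell\ge\ell^*$, some interval of length $2\ell/\sqrt n$ is $(\alpha,\delta)$-valid at $\theta$.*
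2. *Assume also Condition 3. For each $m$, interval (6) is $(\alpha,\delta)$-valid at every $\theta$. Moreover $\hat\ell_m$ converges in probability to a constant $\ell_m$, and $\ell_m\to\ell^*$ as $m\to\infty$.*

Interval (6) does not use the design beyond $\pi$, and neither does the bound. All designs satisfying Condition 2 are therefore equally efficient to first order under this criterion.

## 5 Consequences for Bayesian Inference about Sample CACE

In this section $\eta$ takes a single value, so that the analyst even knows the dependence between potential outcomes.

### 5.1 General Results

The error in (2) has total asymptotic variance $\sigma_R^2+\sigma_P^2$. This is minimized by $g^B$, the projection onto $\mathcal G$ of the pair $\hat\psi$ with components $E\{\psi\mid O(z)\}$. Let $\sigma_B^2$ be the minimum.

We call an interval with influence function $g^B$ and half-length $a\sigma_B$ the *model-based interval*. It is the large sample form of the credible interval when the usual normal approximation to the posterior holds. Theorem 1 applies to credible intervals whether or not that approximation holds.

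Suppose $\sigma_R=\sigma_R(g^B)$ and $\sigma_P=\sigma_P(g^B)$ are positive. By Proposition 1, the randomization coverage of the model-based interval converges in distribution to
$$\Phi\Big(\frac{a\sigma_B-\sigma_PG}{\sigma_R}\Big)-\Phi\Big(\frac{-a\sigma_B-\sigma_PG}{\sigma_R}\Big),\qquad G\sim N(0,1).\tag{7}$$
This variable has mean $1-\alpha$ and is not constant. Hence a positive fraction of populations is under-covered even in large samples from a correct model.

The next theorem shows that making this fraction vanish removes the entire gain. It does not require equal tails.

**Theorem 3.** *Let $P$ satisfy Condition 1(1), and assume Condition 2. Suppose that, given almost every $x$, compliers have positive probability, their pair $(Y(0),Y(1))$ has a positive density on $\mathbb R^2$, and the outcomes of non-compliers have densities.*

1. *In any model containing $P$ that satisfies Condition 1, $\ell^*(\alpha,\delta)\uparrow a\sigma_W$ as $\delta\downarrow0$.*
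2. *If $\Pr_Z(L\le\tau_n\le U)\ge1-\alpha-o_p(1)$ under $P$ and the half-length is at most $\ell$, then $\ell\ge a\sigma_W$. This holds even if the procedure knows $P$.*

For fixed $\delta$ and few compliers the conclusion is very different. When complier effects vary given $x$, $\|\psi\|$ is typically of order $p^{-1/2}$, whereas $\sigma_W$ is of order $p^{-1}$. The assumption below expresses that the model remains well identified while individual compliers become hard to recognize.

**Proposition 2.** *Fix $\alpha$ and $\delta$. Along any sequence of models with $\|g^B\|_{\mathcal H}+\|\hat\psi\|_{\mathcal H}=o(\|\psi\|)$,*
$$\ell^*\sim b\|\psi\|\sim b\sigma_B,\qquad \sigma_R(g^B)/\sigma_P(g^B)\to0.$$

In this regime the model-based interval with nominal level $1-\delta$ has nearly the optimal length, whatever $\alpha$ is. Its nominal level describes a fraction of populations. It covers under almost all assignments for those populations, and under almost none for the others.

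### 5.2 A Specific Model

Consider a model without covariates in which $Y(0)$, $Y(1)$ and the compliance type are independent and the outcomes are normal. The means, variances and type probabilities are unknown. Take $\pi=1/2$. Suppose the true variances are one, and that always-takers and never-takers each have probability $(1-p)/2$, with $0<p<1$.

**Proposition 3.** *In this model $\sigma_W^2=2(2-p)/p^2$. Put*
$$\kappa=(2+p)\sqrt{\frac{1-p}{p(2-p)(1+p)}}.$$
*If $b\ge\kappa a$, then $\ell^*=a\sigma_W$. If $b<\kappa a$, then $\ell^*<a\sigma_W$ and*
$$\ell^*=b\,\frac{2+p}{2-p}\sqrt{\frac{2(1-p)}{p(1+p)}}+\sqrt{\frac{4p}{(2-p)(1+p)}\Big(a^2-\frac{p\,b^2}{2-p}\Big)}.$$
*The bound is attained by a weighted average of the Wald and as-treated estimators.*

The model therefore gives no gain at all once $\delta\le\delta^*=2\Phi(-\kappa a)$, a strictly positive threshold. Table 1 evaluates the formulas at the three complier fractions used by Zhong et al. (2023).

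**Table 1.** Asymptotic results for $\alpha=0.05$. Half-lengths are divided by $a\sigma_W$, the Wald half-length based on the true randomization variance.

| $p$ | Model-based half-length | Fraction of populations it under-covers | $\ell^*$ at $\delta=0.05$ | $\ell^*$ at $\delta=0.001$ | $\delta^*$ |
|---|---|---|---|---|---|
| 0.85 | 0.84 | 0.31 | 1 | 1 | 0.11 |
| 0.50 | 0.55 | 0.24 | 0.78 | 1 | 0.0011 |
| 0.15 | 0.28 | 0.13 | 0.32 | 0.51 | $6\times10^{-12}$ |

## 6 Discussion

Model-based inference minimizes $\sigma_R^2+\sigma_P^2$. Randomization inference for almost all populations forces $\sigma_P=0$. Theorems 1 and 2 show that the exact criterion for a fraction $1-\delta$ of populations is $a\sigma_R+b\sigma_P$. The lower bound uses the estimand only through (1), and with full compliance all the general results apply to the sample average treatment effect.

Some randomness condition on the design is necessary. If the first $\pi n$ units are always treated, the model-based interval is $(\alpha,\alpha)$-valid. It is shorter than $\ell^*(\alpha,\alpha)$ when both of its variance components are positive.

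Three limitations remain. First, the constant is exact for equal tails. If only the total error rates are controlled and $\alpha,\delta<1/2$, our results place the optimum between $\ell^*(2\alpha,2\delta)$ and $\ell^*(\alpha,\delta)$. Second, we bound length in probability and not expected length. Third, $p$ is fixed as $n$ grows, so Proposition 2 describes an iterated limit.

## Appendix: Proofs of Lemmas, Theorems and Propositions

Throughout, $C$ denotes a constant that does not depend on $n$ or $t$. Since $\Lambda_n\le\operatorname{tr}\Sigma\le n$, Condition 2 gives
$$E\Lambda_n=o(n),\qquad \sum_{i,j}\Sigma_{ij}^2\le n\Lambda_n.\tag{8}$$
We use local asymptotic normality and Le Cam's lemmas as in van der Vaart (1998, Chapters 6 and 7). The design is the same under all population laws, so contiguity of these laws extends to $(\mathbf F,\mathbf Z)$.

### Proof of Lemma 1

A binomial$(n,\pi)$ variable equals its mode $\pi n$ with probability at least $1/(n+1)$. Before the changes, the design therefore has density at most $K=(n+1)/p_a$ relative to independent Bernoulli$(\pi)$ assignment. For a unit vector $u$, Hoeffding's inequality gives
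$$E_Z\{u^\top(\mathbf Z-\pi\mathbf 1)\}^2\le\int_0^\infty\min(1,2Ke^{-2y})\,dy=\{1+\log(2K)\}/2.$$
The changes move $u^\top\mathbf Z$ by at most $\sqrt m$. The result follows from $(y+y')^2\le2y^2+2y'^2$. ∎

### Proof of Lemma 2

Let $\mathbf Z'$ be a second draw from the design, independent of $\mathbf Z$ given $\mathbf F$. For bounded $f$, both
$$n^{-1}\sum_i(Z_i-\pi)f(x_i)\qquad\text{and}\qquad n^{-1}\sum_i(Z_i-\pi)(Z_i'-\pi)f(x_i)$$
have conditional second moment at most $\|f\|_\infty^2\Lambda_n/n$. Both are thus $o_p(1)$, and truncation extends this to integrable $f$. This proves part 1.

For part 2, let $N$ and $N'$ be the normalized sums for the two draws. Given $(\mathbf X,\mathbf Z,\mathbf Z')$, the pair $(N,N')$ is a sum of independent centered vectors. Take $f=E(w^2\mid x)$ above, and use $(Z_i-\pi)^2=\pi(1-\pi)+(1-2\pi)(Z_i-\pi)$. The conditional covariance matrix converges in probability to $\pi(1-\pi)\|w\|^2$ times the identity. The conditional Lindeberg condition holds in probability because $w\in L^2$.

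So $(N,N')$ converges to a pair of independent normal variables. For bounded continuous $\varphi$, the first two moments of $E_Z\varphi(N)$ then converge to those of the required constant. This last step is due to Hoeffding (1952). ∎

### Proof of Proposition 1

We have $g_{Z}-\psi=(\bar g-\psi)+(Z-\pi)(g_1-g_0)$. Put $B_n=n^{-1/2}\sum_i(\bar g-\psi)(F_i)$. Part 1 follows from Le Cam's third lemma, because $E\{(\bar g-\psi)S\}=0$. Part 2 follows from Lemma 2 and contiguity.

If $\sigma_R>0$, then
$$\Pr\nolimits_Z(L>\tau_n)=\Phi\{(B_n-\ell)/\sigma_R\}+o_p(1).$$
The leading term is at most $\alpha/2$ when $B_n\le b\sigma_P$, an event with limiting probability at least $1-\delta/2$.

If $\sigma_R=0$, the randomization probability is $o_p(1)$ on $\{B_n\le\ell-\epsilon'\}$. Let $\epsilon'\downarrow0$, and use $\ell>0$ and $\ell\ge b\sigma_P$. The other tail is symmetric. ∎

### Proof of Lemma 3

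Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. Define
$$\zeta=\chi(R_n+t\Delta),\qquad\zeta'=\chi'(R_n+t\Delta),\qquad \xi_i=\frac{Z_i-\pi}{\pi(1-\pi)},$$
$$c=c_t=E_Z\zeta,\qquad c'=E_Z\zeta',\qquad d_i=E_Z(\xi_i\zeta),\qquad d_i'=E_Z(\xi_i\zeta').$$
Applying the Cauchy–Schwarz inequality to $u^\top d$ and $u^\top d'$ for unit vectors $u$ gives
$$\sum_i(d_i^2+d_i'^2)\le C\Lambda_n.\tag{9}$$
Write $E_t$ for expectation under $Q_t$. By (4), the law of $\mathbf X$ is the same under $Q_t$ as under $P$, so (8) still holds.

**Step 1: Higher powers of $d_i$ cancel.** Let $\beta_1,\dots,\beta_n$ be uniformly bounded functions of $\mathbf F$ that, under $Q_t$, are independent and centered given $\mathbf X$. We claim that for each integer $m\ge2$,
$$E_t\Big|n^{-1/2}\sum_i\beta_id_i^m\Big|^4\le C\,E\Lambda_n/n.\tag{10}$$
The difficulty is that $d_i$ may depend arbitrarily on the $\beta_i$.

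Given $\mathbf F$, take $m$ independent copies of the assignment and auxiliary randomness. Call the first copy $V_1$, and the remaining copies together $V_2$. Put
$$M(V_1,V_2)=n^{-1/2}\sum_i\beta_i\xi_i^{(1)}\cdots\xi_i^{(m)}.$$
The sum in (10) equals $E_Z\{\zeta^{(1)}\cdots\zeta^{(m)}M(V_1,V_2)\}$. Since $|\zeta|\le1$, two applications of the Cauchy–Schwarz inequality bound its fourth power by
$$E_Z\{M(V_1,V_2)M(V_1,V_2')M(V_1',V_2)M(V_1',V_2')\},$$
where $V_1',V_2'$ are further independent copies. This is the four-cycle inequality familiar from quasirandomness (Gowers, 2006). The procedure no longer appears in the bound.

With $\Gamma=E_Z(\xi\xi^\top)$, a function of $\mathbf X$, the bound equals
$$n^{-2}\sum_{i,j,i',j'}\beta_i\beta_j\beta_{i'}\beta_{j'}\,\Gamma_{ij}\Gamma_{i'j'}\Gamma_{ii'}^{m-1}\Gamma_{jj'}^{m-1}.$$
Given $\mathbf X$, a term has zero expectation unless its four indices form two equal pairs. The entries of $\Gamma$ are bounded and $m\ge2$. Hence each of the three pairings contributes at most $Cn^{-2}\sum_{i,j}\Gamma_{ij}^2$. Now (8) gives (10).

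**Step 2: An approximate chain rule.** Put $N_n=n^{-1/2}\sum_iw(F_i)\xi_i$. We show that for every $H\in C^1([0,1]^2)$,
$$E_1H(c_1,1)-E_0H(c_0,0)=\int_0^1E_t\{\partial_tH+\partial_cH\cdot E_Z(N_n\zeta)\}\,dt+o(1).\tag{11}$$
The quantity $E_t|N_n|$ is bounded uniformly in $n$ and $t$. Polynomials are dense in $C^1([0,1]^2)$, so it suffices to treat polynomial $H$.

Put $\tilde k_z=k_z/\{1+(r+tk)/\sqrt n\}$. Differentiating the product density and $c_t$ gives
$$\frac d{dt}E_tH=E_t(\partial_tH+\Delta c'\partial_cH)+\sum_{z=0}^1n^{-1/2}\sum_iE_t\{\tilde k_z(F_i)H\}.\tag{12}$$

Consider $z=1$. Write $\lambda_i=\psi(F_i)/\sqrt n$, and define
$$\zeta_i=\chi(R_n+\lambda_i+t\Delta),\qquad c^{[i]}=E_Z\{(1-Z_i)\zeta_i\}/(1-\pi).$$
Adding $\lambda_i$ removes unit $i$ from $\Psi_n$. When $Z_i=0$, the data involve $F_i$ only through $O_i(0)$. The design involves $F_i$ only through $x_i$. Thus $c^{[i]}$ depends on $F_i$ only through $O_i(0)$, and (4) yields
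$$E_t\{\tilde k_1(F_i)H(c^{[i]},t)\}=0.\tag{13}$$

Since $1=(1-Z_i)/(1-\pi)+\pi\xi_i$, we have $c-c^{[i]}=\pi d_i+e_i$, where
$$e_i=E_Z\{(1-\pi\xi_i)(\zeta-\zeta_i)\}=-\lambda_i(c'-\pi d_i')+O(\lambda_i^2),\qquad|e_i|\le C|\lambda_i|.$$
The numbers $c$, $c^{[i]}$ and $d_i$ are bounded. Expand the polynomial exactly in $d_i$ and to first order in $e_i$:
$$H(c,t)-H(c^{[i]},t)=\partial_cH(c,t)(\pi d_i-\lambda_ic')+\sum_{m\ge2}H_m(c,t)d_i^m+O\{|\lambda_i|(|d_i|+|d_i'|)+\lambda_i^2\}.$$
The sum over $m$ is finite, and its coefficients are bounded and do not depend on $i$.

Multiply by $n^{-1/2}\tilde k_1(F_i)$, sum over $i$, take expectations, and use (13). The terms with $m\ge2$ are $o(1)$ by Step 1, with $\beta_i=\tilde k_1(F_i)$. Since $E_t\sum_i\lambda_i^2\le C$, inequality (9) bounds the remainder by $C(E\Lambda_n/n)^{1/2}+Cn^{-1/2}=o(1)$.

For $z=0$, use $1=Z_i/\pi-(1-\pi)\xi_i$. The same argument applies with $-(1-\pi)d_i$ in place of $\pi d_i$. Replacing $\tilde k_z$ by $k_z$ in the leading terms costs $o(1)$, by (9) and $|\tilde k_z-k_z|\le Cn^{-1/2}$. The last term of (12) is therefore
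$$E_t\Big[\partial_cH\Big\{E_Z(N_n\zeta)-\frac{c'}n\sum_i(k\psi)(F_i)\Big\}\Big]+o(1),$$
uniformly in $t$. The average of $k\psi$ converges to $\Delta$ in $L^1(Q_t)$, also uniformly in $t$. The two terms containing $c'$ cancel, and integration proves (11).

**Step 3: Bounding the speed.** By Lemma 2, under $P$ the law of $N_n$ given $\mathbf F$ converges weakly in probability to $N(0,v^2)$. Let $\omega_n$ be the Wasserstein-1 distance between these two laws. Conditioning on $(\mathbf X,\mathbf Z)$ shows that $EN_n^4\le C$, so $E\omega_n^2\to0$. The densities $dQ_t/dP^n$ have uniformly bounded second moments. Hence $\sup_tE_t\omega_n\to0$.

For every real $u$ we have $N_n\zeta\le u\zeta+(N_n-u)_+$. For $0<c<1$, take $u=-v\Phi^{-1}(c)$ and compare with the normal law. This gives
$$E_Z(N_n\zeta)\le v\,\Phi'(\Phi^{-1}(c))+\omega_n.\tag{14}$$

Choose a smooth nonincreasing function $\varphi$, equal to $1$ on $(-\infty,y]$ and to $0$ on $[y+\epsilon,\infty)$. Put
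$$H(c,t)=\varphi(\Phi^{-1}(c)-vt).$$
This function is constant near $c=0$ and near $c=1$, so it is smooth on $[0,1]^2$. It satisfies
$$\partial_cH\le0,\qquad \partial_tH+v\,\Phi'(\Phi^{-1}(c))\,\partial_cH=0.$$
By (14), the integrand in (11) is at least $-CE_t\omega_n$. So $E_1H(c_1,1)\ge E_0H(c_0,0)-o(1)$.

Finally, $c_0\le\Pr_Z(R_n>0)$ and $c_1\ge\Pr_Z(R_n>\epsilon-\Delta)$. Thus $H(c_0,0)$ is at least the indicator of the event on the right side of the lemma, and $H(c_1,1)$ is at most the indicator of the event on the left side. ∎

### Proof of Theorem 1

**Step 1: Reduction to one $\eta$.** The identity $\|g\|_{\mathcal H}^2=\sigma_R^2(g)+\|\bar g\|^2$ gives
$$\|g\|_{\mathcal H}\le\sigma_R(g)+\sigma_P(g)+\|\psi\|.\tag{15}$$
Also $\|\psi\|\le\|\psi_1\|+\|\psi_0\|$ and $J_\eta(g^W)\le a\|g^W\|_{\mathcal H}$, and these bounds do not depend on $\eta$. All minimizations can therefore be restricted to one weakly compact convex subset of $\mathcal G$.

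Each $J_\eta$ is convex and continuous, hence weakly lower semicontinuous. So the minima of $J_\eta$ and of $\sup_\eta J_\eta$ exist.

Both $\sigma_R^2$ and $\sigma_P^2$ are linear under mixing over $\eta$, so $J_\eta(g)$ is concave under mixing. The minimax theorem of Fan (1953, Theorem 2) allows minimum and supremum to be interchanged for a function that is convex and lower semicontinuous on a compact set and concave, in this mixture sense, in its other argument. Thus
$$\ell^*=\sup_\eta\ell_\eta^*,\qquad\ell_\eta^*=\min_{g\in\mathcal G}J_\eta(g).$$
Fix $\eta$, write $P=P_{\theta,\eta}$, and suppose for a contradiction that $\ell<\ell^*_\eta$.

**Step 2: A least favorable direction.** Let $g^*$ minimize $J_\eta$. The subgradient condition for the sum of two norms on the affine set $\mathcal G$ supplies $h\in\mathbb R^d$ and functions $w,q$, centered given $x$, such that
$$\|w\|\le a\sqrt{\pi(1-\pi)},\qquad E\{w(g_1^*-g_0^*)\}=a\sigma_R(g^*),$$
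$$\|q\|\le b,\qquad E\{q(\bar g^*-\psi)\}=b\sigma_P(g^*),$$
and, with $k=h^\top S-q$,
$$E\{w(g_1-g_0)\}=E(k\bar g)\qquad\text{for all }g\in\mathcal H.\tag{16}$$

Put $k_1=w+(1-\pi)k$ and $k_0=\pi k-w$. Varying $g_0$ and $g_1$ separately in (16) shows that $k_1$ and $k_0$ satisfy (4). They also reproduce $k$ and $w$ through (5). Moreover,
$$E(k\psi)=E(k\bar g^*)-E\{k(\bar g^*-\psi)\}=a\sigma_R(g^*)+b\sigma_P(g^*)=\ell_\eta^*.$$

Multiply $k_1,k_0,h$ by a number in $(2\ell/\ell_\eta^*,2)$. Then truncate each $k_z$ at a high level and recenter it given $O(1-z)$. We obtain bounded functions satisfying (4), for which
$$v<2a,\qquad\|h^\top S-k\|<2b,\qquad\Delta>2\ell.\tag{17}$$
Approximating $(h^\top S-k)/2$ gives a bounded $r$, centered given $x$, with
$$\|r\|<b,\qquad\|h^\top S-k-r\|<b.$$

**Step 3: The contradiction.** Choose $\epsilon>0$ with $v+3\epsilon<2a$ and $2\ell+2\epsilon<\Delta$. Set
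$$T_n=\sqrt n(L-\tau)-n^{-1/2}\sum_i\mu(x_i)-\epsilon.$$
By (1), $R_n=\sqrt n(L-\tau_n)-\epsilon+o_p(1)$. The length assumption and Markov's inequality give
$$\Pr\nolimits_Z(R_n>0)\le\Pr\nolimits_Z(L>\tau_n)+o_p(1),\qquad \Pr\nolimits_Z(R_n>\epsilon-\Delta)\ge\Pr\nolimits_Z(U\ge\tau_n)-o_p(1).\tag{18}$$
These statements hold under $P^n$ and under every contiguous sequence.

Define two sets of populations:
$$\mathcal E_0=\{\Pr\nolimits_Z(R_n>0)\le\Phi(-a+\epsilon)\},\qquad \mathcal E_1=\{\Pr\nolimits_Z(R_n>\epsilon-\Delta)\ge\Phi(a-\epsilon)\}.$$
Write $P_h=P^n_{\theta+h/\sqrt n,\eta}$. Validity and (18) imply
$$\liminf P^n(\mathcal E_0)\ge\Phi(b),\qquad\liminf P_h(\mathcal E_1)\ge\Phi(b).$$

Under $P^n$, the log likelihood ratio of $Q_0$ converges to $N(-\sigma^2/2,\sigma^2)$ with $\sigma=\|r\|$. Under $P_h$, that of $Q_1$ has the same form of limit with $\sigma=\|h^\top S-k-r\|$. The Neyman–Pearson lemma therefore gives
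$$\liminf Q_0(\mathcal E_0)\ge\Phi(b-\|r\|)>\tfrac12,\qquad \liminf Q_1(\mathcal E_1)\ge\Phi(b-\|h^\top S-k-r\|)>\tfrac12.$$

Apply Lemma 3 with $y=-a+\epsilon$. Since $y+v+\epsilon<a-\epsilon$, it yields $Q_1(\mathcal E_1^c)\ge Q_0(\mathcal E_0)-o(1)$. Both $\mathcal E_1$ and its complement then eventually have $Q_1$-probability above $1/2$, which is impossible. ∎

### Proof of Theorem 2

For part 1, let $g^*$ attain (3), and put
$$\hat\tau=\tau+n^{-1}\sum_i\{\mu(x_i)+g^*_{Z_i}(O_i^{obs})\}.$$
By (1), this estimator satisfies (2), and Proposition 1 applies.

For part 2, Condition 3(3) gives a law of large numbers for the conditional moments, uniform in $\eta$ and locally uniform in $\theta$. Taylor expansion and Lemma 2(1) then yield
$$\hat\tau_M-\tau=n^{-1}\sum_i\mu(x_i)+\dot\tau^\top(\hat\theta-\theta)+o_p(n^{-1/2}),$$
$$D_j=n^{-1}\sum_if^\circ_{jZ_i}(O_i^{obs})-\langle f_j^\circ,s\rangle^\top(\hat\theta-\theta)+o_p(n^{-1/2}).$$
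Hence $\hat\tau_M+\sum_j\gamma_jD_j$ satisfies (2) with $g=g^\gamma\in\mathcal G$.

By the same law of large numbers, the convex objective defining $\hat\ell_m$ converges in probability, locally uniformly in $\gamma$, to
$$\sup_\eta J_\eta(g^\gamma)+(1+|\gamma|^2)/m.$$
This function has a unique minimizer $\gamma_m$ and a positive minimum $\ell_m$. Thus $\hat\gamma\to\gamma_m$ and $\hat\ell_m\to\ell_m$ in probability. Since $D_j=O_p(n^{-1/2})$, the center of (6) satisfies (2) with $g^{\gamma_m}$. Proposition 1 gives validity.

As $m$ and $\gamma$ vary, the functions $g^\gamma$ are dense in $\mathcal G$. The functional $\sup_\eta J_\eta$ is Lipschitz on $\mathcal H$, and the penalty tends to zero for any fixed finitely supported $\gamma$. So $\ell_m\to\ell^*$. ∎

### Proof of Theorem 3

We first show that $g^W$ is the only element of $\mathcal H$ with $\sigma_P=0$. If $g^W+u$ is such an element, then
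$$\pi u_1(O(1))=-(1-\pi)u_0(O(0))\quad\text{almost surely}.$$
On compliers, the positive joint density forces $\pi u_1(x,1,y)$ and $-(1-\pi)u_0(x,0,y)$ to equal one function of $x$, for Lebesgue almost every $y$. The common value in the display therefore equals that function on $\{W(1)=1\}$ and on $\{W(0)=0\}$. By monotonicity these two events cover all units. Centering gives $u=0$.

Minimize $a\sigma_R+b\sigma_P$ over all of $\mathcal H$. The minimum is at most $a\sigma_W$. As $b\to\infty$, the minimizers are bounded by (15) and have $\sigma_P\to0$, so they converge weakly to $g^W$. Lower semicontinuity gives
$$\min_{\mathcal H}(a\sigma_R+b\sigma_P)\to a\sigma_W.\tag{19}$$
Since $\ell^*$ lies between this minimum and $a\sigma_W$, part 1 follows.

For part 2, suppose $\ell<a\sigma_W$. By (19), Step 2 of the proof of Theorem 1 applies with $S=0$ and large $b$. It gives bounded $k_1,k_0$ with $v<2a$ and $\Delta>2\ell$. Take $r=0$, and choose $\epsilon$ and $T_n$ as in Step 3 there. Then $Q_0=P^n$ and $Q_1$ are mutually contiguous.

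Let $u^*\le\alpha$ be the infimum of the numbers $u$ such that $\Pr_Z(L>\tau_n)\le u$ with probability tending to one. If $\Phi(y)>u^*$, then (18), Lemma 3 and contiguity give
$$\Pr\nolimits_Z(U<\tau_n)\ge\Phi(-y-v-\epsilon)-o_p(1).$$
The coverage assumption now implies $u^*\le\alpha-\Phi(-y-v-\epsilon)$.

The function $y\mapsto\Phi(y)+\Phi(-y-v-\epsilon)$ has minimum $2\Phi(-(v+\epsilon)/2)$. Therefore
$$\Phi(y)-u^*\ge2\Phi(-(v+\epsilon)/2)-\alpha>0.$$
Letting $\Phi(y)\downarrow u^*$ gives a contradiction. ∎

### Proof of Proposition 2

Both $\sigma_R(g^B)$ and $|\sigma_P(g^B)-\|\psi\||$ are at most $\|g^B\|_{\mathcal H}$. This proves the claims about $g^B$ and $\sigma_B$, and shows that $\ell^*\le\{b+o(1)\}\|\psi\|$.

By (15), a minimizer $g^*$ of (3) then has $\|g^*\|_{\mathcal H}=O(\|\psi\|)$. Hence
$$\sigma_P(g^*)\|\psi\|\ge E\{(\psi-\bar g^*)\psi\}=\|\psi\|^2-\langle g^*,\hat\psi\rangle=\{1-o(1)\}\|\psi\|^2,$$
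which gives the matching lower bound. ∎

### Proof of Proposition 3

Let $\varepsilon_w=Y(w)-EY(w)$. Let $\mathcal V$ be the span of the products of $\varepsilon_0$ and $\varepsilon_1$ with the three type indicators. It contains $\psi$ and the scores for the two means, and it is orthogonal to the other scores.

Projection onto $\mathcal V$ maps a function of $O(z)$ to a linear combination of $W(z)\varepsilon_1$ and $\{1-W(z)\}\varepsilon_0$. It therefore preserves $\mathcal G$ and increases neither standard deviation. By convexity and the symmetry between the arms, it suffices to consider
$$g_1=\beta W(1)\varepsilon_1-\beta'\{1-W(1)\}\varepsilon_0,\qquad g_0=\beta'W(0)\varepsilon_1-\beta\{1-W(0)\}\varepsilon_0.$$
The constraint $g\in\mathcal G$ means that $\beta=2(1-t)/p$ and $\beta+\beta'=4t/(1-p)$ for some real $t$. The value $t=0$ gives the Wald estimator, and $t=1-p$ gives the as-treated estimator. Direct calculation gives
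$$\sigma_R^2=\frac{4(1-p-t)^2}{p^2(1-p)}+\frac{2(1-t)^2}p=K_1(t-t_0)^2+K_2,\qquad\sigma_P=K_3|t|,$$
where
$$K_1=\frac{2(2-p)(1+p)}{p^2(1-p)},\quad K_2=\frac{4p}{(2-p)(1+p)},\quad K_3^2=\frac{2(1+p)}{p(1-p)},\quad t_0=\frac{(2+p)(1-p)}{(2-p)(1+p)}.$$

The convex function $a\sigma_R+b\sigma_P$ is minimized at $t=0$ exactly when $bK_3\ge aK_1t_0/\sigma_W$, that is, when $b\ge\kappa a$. Otherwise its minimizer lies in $(0,t_0)$ and its minimum is
$$bK_3t_0+\sqrt{K_2(a^2-b^2K_3^2/K_1)},$$
which is the stated formula.

For Table 1, $g^B$ corresponds to $t=(1-p)(2+p)/\{2(1+p)\}$, and the under-coverage fractions follow from (7). ∎
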